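# On Threshold Circuits for Parity: A Proof without Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parity is a standard test of how economically a shallow neural network can represent a Boolean function. Paturi and Saks used rational approximation to show that a depth–2 threshold circuit with polynomially bounded weights needs $\Omega(n^2/\log^2 n)$ wires to compute the parity of $n$ bits. We give a short, self-contained proof in which nothing is approximated: a single product is averaged over the edges of the hypercube and estimated in two ways. The proof gives the stronger bound $\Omega(n^2/\log n)$ and places no restriction on the weights of the output gate.

## 1 Introduction

The cost of a network of threshold gates is largely the number of its connections, and one would like to know how many are needed when the network is shallow. For parity on $n$ variables, $O(n^2)$ wires suffice in depth 2. Paturi and Saks [9] proved that $\Omega(n^2/\log^2 n)$ are necessary if the weights are integers bounded by a polynomial in $n$. (They call wires *edges*. We keep that word for the hypercube.)

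Their proof replaces each first–level gate by a rational function, using Newman's approximation of $|x|$ [7]. It makes the errors so small that the output gate cannot notice them, adds the fractions, clears denominators, and applies a degree bound for polynomials having the sign of parity. The approximants of Beigel, Reingold and Spielman [2] make the first step elementary but leave the others in place. The extensions to sigmoidal networks [12,6] follow the same plan. Random restrictions handle arbitrary weights [3,4], but in depth 2 they have given only $\Omega(n^{3/2})$.

A second approach, also proposed in [9], is to bound the number of hyperplanes needed to cut all edges of the hypercube. For integer coefficients of size at most $W$, Sauermann and Xu [10] proved that $n/(4W)$ are needed, which says little when $W$ is polynomial in $n$. For arbitrary coefficients, increasingly intricate arguments [16,5,11,15] have reached $n^{1-o(1)}$. According to [13], Wang and Zhang [14] have now obtained $\Omega(n/\log n)$; we have not examined their proof. Their result would give $\Omega(n^2/\log n)$ wires for all weights, so we claim no priority for that bound.

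The contribution of this paper is a simple proof. We evaluate the affine function $L$ of a gate at both ends of an edge $(x,y)$. If the gate changes value, then $L(x)L(y)$ is negative, and after scaling $L$ by a power of two it lies in $[-2,-1/2]$. This causes a constant factor of cancellation in $1+L(x)L(y)$. Parseval's identity shows that a product of fewer than $n/3$ such expressions cannot suffer this cancellation on every edge. There are no approximants, error terms or denominators. Since a constant factor is enough, the reduction of the error to $1/\mathrm{poly}(n)$ disappears, and one logarithm disappears with it.

Several ingredients are borrowed, although we prove all that we use. Lemma 1 condenses the differencing and edge–cutting observations of [9]. Lemma 2 is the textbook bound on total influence in terms of degree [8]. Multiplying the equations of hyperplanes and then bounding the degree goes back at least to Alon, Bergmann, Coppersmith and Odlyzko [1]. Products over geometrically spaced scales are Newman's idea [7], used with powers of two in [2]. The step we believe to be new is Lemma 3.

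## 2 Depth–2 Circuits for Parity: Definitions and Upper Bound

A *depth–2 threshold circuit* on inputs $x\in\{0,1\}^n$ has first–level gates $g_1,\ldots,g_m$ and one output gate. The gate $g_j$ has integer weights $w_{j0},\ldots,w_{jn}$. Its value is 1 if $w_{j0}+\sum_i w_{ji}x_i>0$, and 0 otherwise. It *reads* $x_i$, through one wire, if $w_{ji}\ne0$. The circuit accepts $x$ exactly when

$$F(x)=a_0+\sum_{j=1}^m a_jg_j(x)$$

is positive. We allow the $a_j$ to be arbitrary real numbers. The circuit *computes parity* if it accepts exactly the vectors with an odd number of ones, or exactly those with an even number.

Our lower bound counts only the wires that leave the inputs. It therefore also covers circuits with wires from inputs directly to the output gate: routing such a wire through a gate that copies its input does not change the count.

Throughout, $W\ge1$ is a bound on $|w_{ji}|$ for all $j$ and all $i\geq 1$. The constant terms $w_{j0}$ are unrestricted.

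For comparison, we recall the classical upper bound. Let $g_j(x)=1$ exactly when $x_1+\cdots+x_n\ge j$, for $1\le j\le n$. Then $F=g_1-g_2+g_3-\cdots$ is 1 on odd vectors and 0 on even ones. This circuit has $W=1$ and $O(n^2)$ wires.

## 3 Depth–2 Circuits for Parity: The Lower Bound

An *edge* is an ordered pair $(x,y)$ of points of $\{0,1\}^n$ that differ in exactly one coordinate. The symbol $\mathbf E$ denotes the average over all edges. Thus $x$ is uniform, and $y$ is obtained from $x$ by flipping an independent, uniformly chosen coordinate.

### 3.1 The Gates that Read One Input

We begin by eliminating the output gate.

**Lemma 1** *Suppose that the circuit computes parity and that $s$ gates read the input $x_i$. Then there is a list of $2s$ affine functions such that, for every edge $(x,y)$, some $L$ in the list satisfies*

$$1\le -L(x)L(y)\le W^2. \tag{1}$$

**Proof:** Put $L_j(x)=2\left(w_{j0}+\sum_k w_{jk}x_k\right)-1$. On the hypercube, $L_j$ is an odd integer, and it is positive exactly when $g_j=1$. If $g_j$ changes value along an edge $(x,y)$, then $L_j(x)$ and $L_j(y)$ are nonzero integers of opposite signs whose absolute values add up to at most $2W$. In that case $L_j$ satisfies (1).

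Write $x'$ for $x$ with $x_i$ replaced by $1-x_i$. The list consists of the affine functions $x\mapsto L_j(x)$ and $x\mapsto L_j(x')$ for the $s$ gates that read $x_i$. All other gates cancel in the difference

$$F(x)-F(x')=\sum_{j:\ g_j \text{ reads } x_i} a_j\bigl(g_j(x)-g_j(x')\bigr).$$

Exactly one of $x,x'$ is accepted, so this difference is positive if $x$ is accepted and negative otherwise. It therefore changes along every edge $(x,y)$. Hence some gate reading $x_i$ changes value along $(x,y)$ or along the edge $(x',y')$. The corresponding member of the list satisfies (1). ∎

### 3.2 Polynomials of Low Degree and Edges

Next we show that a polynomial of low degree tends to keep its sign along an edge.

**Lemma 2** *If $f$ is a real polynomial of degree at most $d$, where $d\le n/2$, then*

$$\mathbf E\, f(x)f(y)\ \ge\ \Bigl(1-\frac{2d}{n}\Bigr)\,\mathbf E\,|f(x)f(y)|.$$

**Proof:** On the hypercube, write $f=\sum_{|S|\le d}c_S\chi_S$ in the orthonormal basis $\chi_S(x)=\prod_{i\in S}(1-2x_i)$. Flipping a random coordinate negates $\chi_S$ with probability $|S|/n$, independently of $x$. Hence

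$$\mathbf E\, f(x)f(y)=\sum_{|S|\le d}\Bigl(1-\frac{2|S|}{n}\Bigr)c_S^2\ \ge\ \Bigl(1-\frac{2d}{n}\Bigr)\,\mathbf E\, f(x)^2 .$$

Since $x$ and $y$ are both uniform, $\mathbf E\, f(x)^2=\frac12\mathbf E\,[f(x)^2+f(y)^2]\ge\mathbf E\,|f(x)f(y)|$. ∎

### 3.3 Products of Affine Functions and Threshold Gates

We now estimate one product in two ways.

**Lemma 3** *Let $\ell_1,\ldots,\ell_d$ be affine functions. Suppose that for every edge $(x,y)$ there is a $t$ with $\ell_t(x)\ell_t(y)\in[-2,-1/2]$. Then $d\ge n/3$.*

**Proof:** We may assume $d\le n/2$. Put $u_t=\ell_t(x)\ell_t(y)$. For $A\subseteq\{1,\ldots,d\}$, the polynomial $f=\prod_{t\in A}\ell_t$ has degree at most $d$, and $f(x)f(y)=\prod_{t\in A}u_t$. Adding the inequalities of Lemma 2 for all $2^d$ sets $A$ gives

$$\mathbf E\prod_{t=1}^d(1+u_t)\ \ge\ \Bigl(1-\frac{2d}{n}\Bigr)\,\mathbf E\prod_{t=1}^d(1+|u_t|).$$

On the other hand, $|1+u|\le 1+|u|$ for every real $u$, and $|1+u|\le\frac13(1+|u|)$ for $u\in[-2,-1/2]$. On every edge, at least one $u_t$ lies in this interval, so

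$$\mathbf E\prod_{t=1}^d(1+u_t)\ \le\ \frac13\,\mathbf E\prod_{t=1}^d(1+|u_t|).$$

The average on the right is positive. Hence $1-2d/n\le1/3$, that is, $d\ge n/3$. ∎

The theorem follows by taking each function from Lemma 1 at all relevant scales.

**Theorem 1** *Let $r=1+\lceil\log_2W\rceil$. In a depth–2 threshold circuit that computes parity on $n$ inputs, every input is read by at least $n/(6r)$ gates. The circuit therefore has at least $n^2/(6r)$ wires. In particular, if $W$ is bounded by a polynomial in $n$, it has $\Omega(n^2/\log n)$ wires.*

**Proof:** Suppose that $s$ gates read $x_i$. Consider the $2sr$ affine functions $L/2^k$, where $L$ is in the list of Lemma 1 and $0\le k<r$. The intervals $[4^k/2,\ 2\cdot4^k]$ for $0\le k<r$ cover $[1,W^2]$. By (1), these functions therefore satisfy the hypothesis of Lemma 3. Thus $2sr\ge n/3$. Summing over the $n$ inputs gives the bound on wires. ∎

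**Remark:** The same argument applies to the geometric problem. Suppose that $m$ hyperplanes $w_j\cdot x=\theta_j$, whose normals have integer entries of size at most $W$, cut all edges of the hypercube. As in the first paragraph of the proof of Lemma 1, on each edge one of the functions $2(w_j\cdot x-\lfloor\theta_j\rfloor)-1$ satisfies (1). Taking each at $r$ scales and applying Lemma 3 gives $m\ge n/(3r)$. This replaces the linear dependence on $W$ in the bound $n/(4W)$ of [10] by a logarithmic one.
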